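# The critical discount of distributional value gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional Sobolev reinforcement learning bootstraps the joint law of the return and its gradient through a differentiable world model. Its Bellman operator is known to contract when the discount is small relative to the model's Jacobians. However, many models generate the same trajectories with different Jacobians, so it was unclear whether this restriction comes from the environment or from the model. We settle the question for $C^1$ dynamics on a torus of any dimension with bounded additive noise. We give a geometric formula for a critical discount. Below it, some exact world model makes the operator a $W_1$-contraction. Above it, value iteration diverges for every model that generates feasible trajectories. The threshold depends on the noise only through its support, and its small-noise limit is a topological invariant of the dynamics. For $C^2$ diffeomorphisms in dimension two, this limit is $e^{-h_{\rm top}}$. For smooth area-preserving ones, we also determine the limiting threshold for every $W_p$ with $p<\infty$.

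## 1 Introduction

Value-gradient methods train a critic by differentiating through a model of the environment (Heess et al., 2015; D'Oro & Jaśkowski, 2020). Two lines of work disagree on how long a horizon they can handle.

- **The smoothness trade-off.** Debes & Tuytelaars (2026a) prove that their Sobolev Bellman operator contracts when $\gamma\kappa<1$, where $\kappa$ is built from Jacobian bounds. They attribute $\kappa$ to the environment and policy, and conclude that sensitive dynamics force a small discount. Their condition is only sufficient, and it concerns one fixed model.
- **Better gradients from learned models.** Ma et al. (2024) report that sequence models can give better policy gradients than the true simulator, even for chaotic systems. This suggests that a good enough model might remove the trade-off.

We therefore ask: *what is the largest discount that any faithful differentiable world model can support?*

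**Paper contributions.** Theorem 1 gives the exact answer in $W_1$. Its main step shows that a model can reproduce the exact law of trajectories while its mean Jacobian grows no faster than that of the best model required only to stay in their support, provided that this growth rate is nonnegative. Theorem 2 shows that the threshold is topological and computes it for large classes of systems. Theorem 3 treats higher moments, including the variance, in dimension two. Two examples show that the best model can strictly beat the true simulator, and that it can beat every one-step model by an arbitrary margin.

## 2 Background

### 2.1 Notation and environment

The state space is $M=\mathbb R^d/\mathbb Z^d$. We write $|\cdot|$ for the maximum norm and the induced distance, $\|\cdot\|$ for the operator norm, and $|\cdot|_*$ for the dual norm on gradients.

We fix a policy and absorb it into a $C^1$ reward $r:M\to\mathbb R$ and a $C^1$ map $f:M\to M$. Set $L=\max(1,\sup\|Df\|)$. The discount is $\gamma\in(0,1)$, the value function is $V$, and the dynamics are
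$$S_{t+1}=f(S_t)+\xi_{t+1}.$$
The noise is i.i.d. with density $q$ on $Q=[-\sigma,\sigma]^d$, where $0<\sigma<1/4$. On the interior of $Q$, we assume that $q$ is $C^1$, positive and bounded, with integrable gradient. Uniform and truncated Gaussian noise qualify.

The *true simulator* $\Phi(x,\xi)=(\Phi_1,\dots,\Phi_n)$ is the trajectory started at $x$ and driven by $\xi=(\xi_1,\dots,\xi_n)$. Its inverse is
$$\Xi(x,y)=\big(y_t-f(y_{t-1})\big)_{t=1}^n,\qquad y_0=x.$$
Both maps are jointly $C^1$, and both preserve volume on $M^n$ for each $x$. A sequence of states is *$s$-feasible* if $|y_{t+1}-f(y_t)|\le s$ for all consecutive terms. *Feasible* means $\sigma$-feasible.

### 2.2 World models and Sobolev temporal difference

**Definition 1.** An *$m$-step world model* is a random $C^1$ map $X=(X_1,\dots,X_m):M\to M^m$ whose Jacobian has a deterministic bound. Set $X_0(x)=x$. The model is:

- *feasible* if almost surely $(X_t(x))_{t=0}^m$ is feasible for all $x$;
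- *exact* if, for each $x$, $X(x)$ has the law of $(S_1,\dots,S_m)$ given $S_0=x$.

Exact models are feasible, by continuity. We impose no Markov or causal structure, so the definition includes recurrent, latent-variable, transformer and trajectory-diffusion models.

For $1\le p<\infty$, let
$$a_p(X)=\sup_x\big(\mathbb E\|DX_m(x)\|^p\big)^{1/p}.$$
Chaining $j$ independent copies of $X$ gives a $jm$-step model $X^j$. This preserves feasibility and exactness, and $a_p(X^j)\le a_p(X)^j$.

A critic $\eta$ assigns to each state a law on return–gradient pairs $(Z,G)$, with uniformly bounded $p$-th moments for the norm $|Z|+|G|_*$. The Sobolev Bellman operator of $X$ is
$$(T_X\eta)(x)=\mathrm{Law}\Big(\sum_{t<m}\gamma^tr(X_t)+\gamma^mZ',\ \ \sum_{t<m}\gamma^tDX_t^\top\nabla r(X_t)+\gamma^mDX_m^\top G'\Big),$$
where $(Z',G')\sim\eta(X_m(x))$ given $X$. This is the closed-loop, $m$-step form of the complete operator of Debes & Tuytelaars (2026a). We use their metric $\bar W_p=\sup_xW_p$.

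Let $\mathcal F$ be the span of the functions $\cos2\pi x_i$ and $\sin2\pi x_i$. We say that $T_X$ *diverges* if, for every reward and almost every $\varphi\in\mathcal F$, its iterates from the critic $\delta_{(\varphi,\nabla\varphi)}$ are unbounded in $\bar W_p$.

**Lemma 1.** *The operator $T_X$ is $\gamma^m(1+a_p(X))$-Lipschitz in $\bar W_p$. If $\gamma^{jm}a_p(X^j)$ is unbounded in $j$, then $T_X$ diverges.*

The proof is in Appendix A. Define the **critical discount**
$$\gamma_p=\sup\big\{\max(1,a_p(X))^{-1/m}:\ m\ge1,\ X\text{ an exact $m$-step model}\big\}.$$

If $\gamma<\gamma_p$, a high power of some exact model gives a strict contraction. Its fixed point has the true return law and mean gradient $\nabla V$. To see this, iterate from the zero critic and differentiate under the expectation.

If $\gamma>\gamma_p$, every exact model has $a_p(X^j)\ge\gamma_p^{-jm}$, so its operator diverges.

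## 3 A new growth rate

The definition of $\gamma_p$ ranges over all generative models. We compare it with a quantity that involves no probability.

**Definition 2.** The *unfolded diameter* at horizon $n$ is
$$D_n(\sigma)=\sup_{x\in M}\ \sup_{\xi,\xi'\in Q^n}\ \inf_c\ \mathrm{length}\big(u\mapsto\Phi_n(x,c(u))\big),$$
where $c$ ranges over piecewise $C^1$ paths from $\xi$ to $\xi'$ in $Q^n$.

Thus $D_n$ measures how far the final state must travel when one feasible future is deformed into another. Varying the last noise vector shows that $D_n\ge2\sigma$. For $f(x)=2x$, the reachable set soon fills the circle, while $D_n=2\sigma(2^n-1)$ keeps growing.

## 4 Theoretical results

The proofs are in Appendices B–F.

**Theorem 1 (The exact trade-off).** *The limit $\ell_\sigma(f)=\lim_n\frac1n\log D_n(\sigma)$ exists and is nonnegative. Moreover:*

*(a) Every feasible $m$-step model satisfies $\max(1,a_1(X))\ge e^{m\ell_\sigma(f)}$.*

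*(b) For every $m\ge2$, some exact $m$-step model satisfies $a_1(X)\le C\,D_{m-1}(\sigma)$, where $C$ depends only on $f$ and $q$.*

*Consequently,*
$$\boxed{\ \gamma_1=e^{-\ell_\sigma(f)}\ }$$
*and for $\gamma>\gamma_1$ the operator of every feasible model diverges in $\bar W_1$.*

Let $A$ be the integer matrix by which $f$ acts on $H_1(M)=\mathbb Z^d$, and let $\rho(A)$ be its spectral radius. Let $h_{\rm top}$ denote topological entropy.

**Theorem 2 (The trade-off is topological).**

*(a) As $\sigma\downarrow0$, the rate $\ell_\sigma(f)$ increases to a limit $\ell_0(f)$, and*
$$\log^+\rho(A)\le\ell_\sigma(f)\le\ell_0(f)\le h_{\rm top}(f).$$

*(b) If two $C^1$ maps are conjugate by a homeomorphism, they have the same $\ell_0$.*

*(c) If $f$ is an expanding map or an Anosov diffeomorphism, then $\gamma_1=1/\rho(A)$ at every noise level.*

*(d) If $f$ is a $C^2$ diffeomorphism of the two-torus, then*
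$$\boxed{\ \lim_{\sigma\to0}\gamma_1=e^{-h_{\rm top}(f)}.\ }$$

For an ergodic invariant measure $\mu$, write $h_\mu$ for its entropy and $\lambda_\mu$ for its top Lyapunov exponent.

**Theorem 3 (Higher moments).** *Let $f$ be a $C^\infty$ area-preserving diffeomorphism of the two-torus, and let $1\le p<\infty$. For any choice of noise densities as in Section 2.1,*
$$\boxed{\ \lim_{\sigma\to0}\gamma_p=e^{-\Pi_p/p},\qquad \Pi_p=\sup_{\mu\ \rm ergodic}\big(h_\mu+(p-1)\lambda_\mu\big).\ }$$
*Multi-step backups through the true simulator attain this limit.*

The obstruction also survives Gaussian tails, as a lower bound on second moments.

**Corollary 1 (Gaussian noise).** *Suppose $\gamma e^{\ell_0(f)}>1$. There are $c,c'>0$ such that the following holds for noise $\mathcal N(0,\tau^2I)$ with $\tau$ small. If $n=\lfloor c/\tau^2\rfloor$, every exact $n$-step model satisfies*
$$\max_{t\le n}\ \sup_x\ \gamma^t\big(\mathbb E\|DX_t(x)\|^2\big)^{1/2}\ge e^{c'/\tau^2}.$$

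**Trade-off interpretation.** The trade-off is real: on a two-dimensional Anosov system, no architecture and no amount of data gives a $W_1$-contraction beyond $e^{-h_{\rm top}}$ with feasible trajectories. But the size of the Jacobians does not govern it. Conjugate systems can have very different Jacobians and still share the same limiting threshold.

The divergence concerns gradient samples. The value function itself is Lipschitz for every $\gamma<1$, because $q$ has bounded variation.

Mean and variance also separate. In Theorem 3, a map with zero entropy and a saddle of exponent $\lambda$ has $\gamma_1=1$, while $\lim\gamma_2\le e^{-\lambda/2}$.

## 5 Approach

The model in Theorem 1(b) has three ingredients.

**A library of trajectories.** We approximate the law of the future by a finite mixture of narrow bumps around fixed trajectories. Only the mixture weights depend on $x$. By the Markov property, the total size of their gradients is bounded independently of the horizon.

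**Switching along short paths.** A Gumbel-softmax variable selects a trajectory. As $x$ moves, the sample stays nearly still and occasionally switches to another trajectory. Each switch follows a feasible deformation whose endpoint travels $O(D_{m-1})$. The expected switching rate does not depend on the size of the library.

**Exact correction.** The resulting density is $C^1$-close to a slight truncation of the true one. A rarely used Knothe–Rosenblatt sampler cancels the error exactly.

## 6 Results on two toy environments

### 6.1 Every one-step model fails, yet there is no trade-off

Take $d=1$, uniform noise, and
$$f(x)=x+\frac b{2\pi K}\sin2\pi Kx,$$
where $K$ and $2\sigma K$ are positive integers and $0<b\le2\pi K\sigma$. The model $X_1(x)=x$ is feasible. Theorem 1 therefore gives $\gamma_1=1$, however large $b$ is.

Now let $F$ be any exact one-step model. Differentiating $\mathbb E\varphi(F(x))=\mathbb E\varphi(f(x)+\xi)$ gives
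$$\mathbb E[\varphi'(F(x))F'(x)]=f'(x)\,\mathbb E\varphi'(F(x)).$$
The support of $F(x)$ is a proper arc, on which $\varphi'$ is arbitrary. Hence $\mathbb E[F'(x)\mid F(x)]=f'(x)$.

The noise covers whole periods of $f'$, so
$$\mathbb E|f'(F(x))|=\int_0^1|1+b\cos2\pi u|\,du\ge 2b/\pi.$$
Conditional Jensen and induction give $\mathbb E|(F^n)'(x)|\ge|f'(x)|(2b/\pi)^{n-1}$.

So every exact one-step model diverges for $\gamma>\pi/(2b)$, while for each $\gamma<1$ some exact multi-step model contracts.

### 6.2 Beating the true simulator at every noise level

On the two-torus, define the shears
$$R_1(u,v)=\big(u+\tfrac b{2\pi}\sin2\pi v,\ v\big),\qquad R_2(u,v)=\big(u,\ v+\tfrac b{2\pi}\sin2\pi u\big),$$
and let $f=3R_2\circ R_1$. For small $b>0$ this map is expanding with $A=3I$, so $\gamma_1=1/3$.

Fix the noise and start the true simulator from a uniform state. Backward in time, each state is uniform among nine preimages. At these preimages, the inverse Jacobian of $R_2\circ R_1$ has the form
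$$B=\begin{pmatrix}1&-b\cos2\pi(v_i+j/3)\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-b\cos2\pi(u+i/3)&1\end{pmatrix},\qquad i,j\in\{0,1,2\}.$$
Averaging over $j$ and then $i$ gives $\mathbb EB=I$.

For $z\ne0$, the nine vectors $Bz$ are not all parallel. If $z$ is vertical, vary $j$. Otherwise, compare the three averages over $j$. Strict convexity and compactness then give $\mathbb E|Bz|_2\ge(1+c)|z|_2$, with $c>0$ independent of the noise.

A $2\times2$ matrix of determinant one has the same Euclidean norm as its inverse. Hence $\mathbb E\|D\Phi_n\|_2\ge3^n(1+c)^n$. The true simulator diverges for $\gamma>1/(3+3c)$, however small $\sigma$ is.

## 7 Related works

**Gradient informed training.** The closest work is Debes & Tuytelaars (2026a), which supplies the operator and the sufficient condition. Their later papers (2026b,c) study other divergences. Zhang et al. (2023) bound gradient variance from above by Lipschitz constants. We know of no earlier exact threshold over all world models.

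**Chaos and exploding gradients.** Parmas et al. (2018) and Metz et al. (2021) document gradient explosion in chaotic simulators. Mikhaeil et al. (2022) prove it for recurrent networks whose own Lyapunov exponent is positive. Our lower bounds assume instability only of the environment. Parmas et al. and Ni (2025) control the explosion by adding likelihood-ratio terms, which takes them outside the pathwise class studied here.

**Reparameterization.** Jankowiak & Obermeyer (2018) exploit the non-uniqueness of pathwise derivatives for a single draw. We use the Gumbel-softmax of Jang et al. (2017) and Maddison et al. (2017), and the triangular map of Rosenblatt (1952). The idea of a selection rule whose switching rate is independent of the number of labels appears in Kleinberg & Tardos (2002).

**Smooth dynamics.** The chain argument in Theorem 2(a) is close to that of Manning (1975). The two-dimensional lower bounds use the horseshoes of Katok (1980). The upper bound in Theorem 3 uses the method of Yomdin (1987), as do the entropy formula of Kozlovski (1998) and the zero-noise limits of Cowieson & Young (2005).

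## 8 Conclusion, limitations and future work

For bounded additive noise on a torus, we determined how large the discount can be before Wasserstein value iteration on return gradients fails for every faithful world model.

The optimal model is an existence result. Its library and its higher moments may be enormous, and we do not show that it can be learned efficiently. For $p>1$ we give an exact threshold only in the setting of Theorem 3. Higher dimensions for $p>1$, state-dependent or degenerate noise, and policy improvement remain open.

## Appendix A. Proof of Lemma 1

Given $X$, the backup is an affine map of $(Z',G')$ with Lipschitz constant at most $\gamma^m\max(1,\|DX_m\|)$. Couple the two critics optimally at $X_m(x)$ and take the $L^p$ norm over $X$. This proves the first claim.

The $j$-th iterate from $\delta_{(\varphi,\nabla\varphi)}$ has gradient component
$$G_j+\gamma^{jm}(DX^j_{jm})^\top\nabla\varphi(X^j_{jm}),$$
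where $G_j$ does not depend on $\varphi$. So the functions $\varphi\in\mathcal F$ with bounded iterates form an affine subspace, possibly empty.

For any matrix $B$ and state $y$, the sum of $|B^\top\nabla\varphi(y)|_*$ over the $2d$ generators of $\mathcal F$ is at least $\|B\|$. If the subspace were all of $\mathcal F$, then $\gamma^{jm}a_p(X^j)$ would be bounded. Hence the subspace has measure zero. ∎

## Appendix B. Deforming feasible trajectories

The *cost* of a path of trajectories is the length traced by its final state.

**Lemma 2.** *If $X$ is a feasible $k$-step model, then $\limsup_n\frac1n\log D_n(\sigma)\le\frac1k\log^+a_1(X)$.*

*Proof.* Let $a=\max(1,a_1(X))$. Split $n$ steps into a block $0$ of length between $1$ and $k$, followed by blocks $1,\dots,j$ of length $k$. Attach an independent copy of $X$ to each of blocks $1,\dots,j$.

Given a feasible trajectory $y$ from $x$, let $y^{(i)}$ follow $y$ through block $i$ and use these copies afterward. Thus $y^{(j)}=y$.

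To deform $y^{(i)}$ into $y^{(i-1)}$, interpolate linearly between their noise vectors in block $i$, and continue with the later copies. All these trajectories are feasible, because $Q$ is convex. The end of block $i$ traces a curve of length at most $2\sigma kL^k$, which is independent of the later copies. So the expected cost is at most $2\sigma kL^ka^{j-i}$.

For a second feasible trajectory $y'$ from $x$, the same move in block $0$ joins $y^{(0)}$ to $y'^{(0)}$. Some realization of the resulting path from $y$ to $y'$ costs no more than its expectation. Hence $D_n\le(2j+1)\,2\sigma kL^ka^j$. ∎

**Lemma 3.** *For fixed $n$, $\limsup_{s\uparrow\sigma}D_n(s)\le D_n(\sigma)$.*

*Proof.* Write the two noise sequences as $su$ and $su'$, with $u,u'\in[-1,1]^{dn}$. A path between one pair $(u,u')$ serves all nearby pairs after adding two short segments. Its cost then varies continuously with $(s,x,u,u')$. So the infimum in Definition 2 is upper semicontinuous in these variables. Its maximum over the compact set of $(x,u,u')$ is upper semicontinuous in $s$. ∎

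**Lemma 4.** *Let $m\ge2$ and $\sigma/2\le s\le\sigma$. Any two $s$-feasible sequences $y,y'\in M^m$ are joined by a path of $s$-feasible sequences of cost at most $2(L/\sigma+2)D_{m-1}(s)$. The first state can be kept on the straight segment from $y_1$ to $y_1'$ given by coordinatewise shortest arcs.*

*Proof.* Divide the segment at points $z_0,\dots,z_J$ with spacing at most $s/L$, where $J\le L/\sigma+1$.

With the first state fixed at $z_i$, deform the remaining states into the true orbit of $z_i$. This costs at most $2D_{m-1}(s)$. Then slide the first state to $z_{i+1}$ while keeping the others fixed. This slide is $s$-feasible and costs nothing.

On reaching $z_J$, deform into $y'$. ∎

## Appendix C. Proof of Theorem 1

### C.1 Two sampling lemmas

The $C^1$ norm of a function is the largest supremum among the function and its first partial derivatives.

**Lemma 5.** *Let $R=[-s,s]^n$ with $s\le1/4$. Let $\hat q(x,\cdot)$ be probability densities on $R$ with $\||R|\hat q-1\|_{C^1(M\times R)}\le1/2$. There is a random $C^1$ map $\xi:M\to R$ with $\xi(x)\sim\hat q(x,\cdot)$ whose Jacobian is bounded in terms of $n$ and $d$ alone.*

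*Proof.* Let $F_j(x,\xi_1,\dots,\xi_j)$ be the conditional distribution function of coordinate $j$ given the earlier ones. It is $C^1$. Its derivative in $\xi_j$ is at least $1/(6s)\ge2/3$, and its other partial derivatives have modulus at most $2$. Solve $F_j=U_j$ successively, with independent uniform variables $U_j$, and apply the implicit function theorem. ∎

**Lemma 6.** *Let $\Delta$ be the simplex with vertices $e_1,\dots,e_N$, and let $\chi:M\to\Delta$ be $C^1$ with positive entries. Let $g$ have i.i.d. standard Gumbel entries, and set*
$$w(x)=\mathrm{softmax}\big((\log\chi(x)+g)/\tau\big).$$
*For continuous functions $h$, the following limits hold uniformly as $\tau\to0$:*

*(a) $\mathbb E\,h(x,y,w(x))\to\sum_i\chi_i(x)h(x,y,e_i)$ on $M\times M^m$. The convergence is in $C^1$ if $h$ has continuous derivatives in $(x,y)$.*

*(b) For $i\ne j$,*
$$\mathbb E\big[\tau^{-1}w_iw_j\,h(x,w)\big]\to\chi_i\chi_j\int_0^1h\big(x,ue_i+(1-u)e_j\big)\,du.$$

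*Proof.* The vector $v=\log\chi(x)+g$ has density $\prod_l\chi_le^{-v_l}\exp(-\chi_le^{-v_l})$. Each factor and its $x$-gradient have a bounded, integrable majorant independent of $x$.

For almost every $v$, $\mathrm{softmax}(v/\tau)$ tends to the vertex of the largest entry. That vertex is $e_i$ with probability $\chi_i$. Dominated convergence, also applied after differentiating under the integral, gives (a).

For (b), substitute $v_i=v_j+\tau t$ and set $u=e^t/(1+e^t)$. Then $w_iw_j\le u(1-u)$ and $du=u(1-u)\,dt$, which provides domination.

If $v_j>v_l$ for all $l\ne i,j$, then $w\to ue_i+(1-u)e_j$. If $v_l>v_j$ for some such $l$, then $w_iw_j\to0$. Integrating out the variables $v_l$ leaves the factor
$$\chi_i\chi_j\int_{\mathbb R}e^{-2v}\exp(-e^{-v})\,dv=\chi_i\chi_j.\qquad∎$$

### C.2 The exact model

Fix $m\ge2$. Constants written $C$ depend only on $f$ and $q$.

**Step 1: Reduction to an approximate model.** Choose $B\ge2$ bounding $\|D_x[\Phi_m(x,\xi(x))]\|$ whenever $\xi$ is constant or comes from Lemma 5 with $n=dm$. Set $\varepsilon=1/B$.

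For $s_0<\sigma$ close to $\sigma$, take a smooth cutoff $0\le\beta\le1$ with these properties:

- it is supported in $(-s_0,s_0)^d$;
- it equals one on the cube of half-side $2s_0-\sigma$;
- $|\nabla\beta|_*\le C/(\sigma-s_0)$.

Let $\tilde q=\beta q/\int\beta q$. The gradient of $\beta$ is supported on a shell of volume $O(\sigma-s_0)$, and $q$ is bounded. Hence $\int|\nabla\tilde q|_*\le C$.

By Lemma 3, we can fix $s_0>\sigma/2$ so close to $\sigma$ that
$$D_{m-1}(s_0)\le2D_{m-1}(\sigma),\qquad(1-\varepsilon)\tilde q^{\otimes m}\le(1-\varepsilon/2)q^{\otimes m}.$$
Fix $s_0<s_1<s_2<\sigma$. Let $R=[-s_2,s_2]^{dm}$ and $c_0=\frac\varepsilon2\min_Rq^{\otimes m}>0$.

We will build a model $Y$ whose noise $\Xi(x,Y(x))$ has a density $q_Y(x,\cdot)$ supported in $R$, with
$$\|q_Y-\tilde q^{\otimes m}\|_{C^1(M\times R)}\le c_0/2,\qquad a_1(Y)\le CD_{m-1}(\sigma).\tag{1}$$

This suffices. Write
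$$q^{\otimes m}=(1-\varepsilon)q_Y+\Big[c_0\mathbf 1_R+(1-\varepsilon)(\tilde q^{\otimes m}-q_Y)\Big]+\Big[q^{\otimes m}-(1-\varepsilon)\tilde q^{\otimes m}-c_0\mathbf 1_R\Big].$$
The three terms are nonnegative. Their masses are $1-\varepsilon$, $c_0|R|$ and $\varepsilon-c_0|R|$, none of which depends on $x$.

Choose a term with these probabilities. For the first, output $Y(x)$. For the second, output $\Phi(x,\xi(x))$ with $\xi$ from Lemma 5. The third does not depend on $x$, so draw $\xi$ from it and output $\Phi(x,\xi)$.

This model is exact, and its $a_1$ is at most $a_1(Y)+\varepsilon B=a_1(Y)+1$. Since $D_{m-1}\ge2\sigma$, this proves Theorem 1(b). It remains to build $Y$.

**Step 2: A finite library.** Let $P(x,y)=\tilde q^{\otimes m}(\Xi(x,y))$. This is a probability density in $y$, and it is jointly $C^1$. Only its first factor depends on $x$, so
$$\int|\nabla_xP(x,y)|_*\,dy\le L\int|\nabla\tilde q|_*\le C.$$
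Since $\Phi$ is $C^1$ and preserves volume, the first bound in (1) holds once the density of $Y(x)$ is close enough to $P$ in $C^1(M\times M^m)$.

Choose a smooth mollifier $\varrho$ on $M^m$, supported within distance $(s_2-s_1)/(1+L)$ of zero, such that $P*\varrho$ is as close to $P$ in $C^1$ as we wish. Replace the convolution by a Riemann sum on a fine uniform grid, and normalize the weights. Discard the grid points at which $P(\cdot,y)$ vanishes identically.

By uniform continuity of the integrands and their derivatives, we obtain $s_0$-feasible sequences $y^1,\dots,y^N\in M^m$ and $C^1$ probability weights $\pi_i(x)\propto P(x,y^i)$ such that
$$\sum_i\pi_i(x)\varrho(y-y^i)\ \text{ is as close to $P$ in $C^1$ as we wish},\qquad\sum_i|\nabla\pi_i|_*\le C.\tag{2}$$

Call $i$ *active at $x$* if $\pi_i(x)>0$. In that case $|y^i_1-f(x)|\le s_0$. Otherwise $\pi_i(x)=0$, and $\nabla\pi_i(x)=0$ because $\pi_i\ge0$.

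**Step 3: Interpolation.** For $i<j$, Lemma 4 gives a path $c_{ij}$ of $s_0$-feasible sequences with $c_{ij}(1)=y^i$, $c_{ij}(0)=y^j$, and cost at most $CD_{m-1}(\sigma)$. Reparameterize it to be $C^1$ and constant near both ends.

Let $\mathrm{cl}:\mathbb R\to[-s_1,s_1]$ be smooth, $1$-periodic, and equal to the identity on $[-s_0,s_0]$. Apply it coordinatewise, and set
$$\zeta_i(x)=\mathrm{cl}\,\Xi(x,y^i),\qquad b_{ij}(x,u)=\frac{\mathrm{cl}\,\Xi(x,c_{ij}(u))-u\zeta_i(x)-(1-u)\zeta_j(x)}{u(1-u)}.$$
Each $b_{ij}$ extends to a $C^1$ function on $M\times[0,1]$, because $c_{ij}$ is constant near its ends. Define
$$\Gamma(x,w)=\Phi\Big(x,\ \mathrm{cl}\Big[\sum_iw_i\zeta_i(x)+\sum_{i<j}w_iw_j\,b_{ij}(x,w_i)\Big]\Big).$$
This map is $C^1$, and $\Gamma(x,w)$ is always an $s_1$-feasible trajectory from $x$.

If $i$ is active at $x$, it is active nearby, and $\Gamma(\cdot,e_i)=y^i$ there. If $i$ and $j$ are both active at $x$, the segment from $y_1^i$ to $y_1^j$ lies in the cube of radius $s_0<1/4$ about $f(x)$. Neither clipping then has any effect along $c_{ij}$. Thus, for active indices,
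$$\partial_x\Gamma(x,e_i)=0,\qquad\Gamma\big(x,ue_i+(1-u)e_j\big)=c_{ij}(u).\tag{3}$$

**Step 4: The model and its density.** For small $\theta>0$, let $\chi_i=(1-\theta)\pi_i+\theta/N$, and let $w(x)$ be as in Lemma 6. Set
$$Y(x)=\Gamma(x,w(x))+\omega,$$
where $\omega\sim\varrho$ is independent of $g$ and does not depend on $x$. This model has bounded Jacobians. Its noise lies in $R$, by the choice of $\varrho$.

The density of $Y(x)$ is $\mathbb E\varrho(y-\Gamma(x,w(x)))$. Let $\tau\to0$ and then $\theta\to0$. By Lemma 6(a), this density converges in $C^1$ to
$$\sum_i\pi_i(x)\varrho(y-\Gamma(x,e_i))=\sum_i\pi_i(x)\varrho(y-y^i).$$
Together with (2), this gives the first bound in (1).

**Step 5: Its Jacobian.** Let $H=\Gamma_m$ be the final state. Differentiating the softmax gives
$$DY_m=\partial_xH+\sum_{i<j}\frac{w_iw_j}\tau\,(\partial_{w_i}H-\partial_{w_j}H)\otimes\nabla\log\frac{\chi_i}{\chi_j}.$$
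Let $l_{ij}(x)$ be the length of $u\mapsto H(x,ue_i+(1-u)e_j)$. Lemma 6 yields
$$\limsup_{\tau\to0}a_1(Y)\le\sup_x\Big[\sum_i\chi_i\|\partial_xH(x,e_i)\|+\sum_{i<j}|\chi_j\nabla\chi_i-\chi_i\nabla\chi_j|_*\,l_{ij}(x)\Big].$$

The map $H$ does not depend on $\theta$. As $\theta\to0$, the bracket therefore converges uniformly to the same expression with $\pi$ in place of $\chi$. In that expression only active indices contribute. By (2) and (3), the first sum vanishes and the second is at most
$$CD_{m-1}(\sigma)\sum_i|\nabla\pi_i|_*\le C'D_{m-1}(\sigma).$$
Choosing $\theta$ small, and then $\tau$ small, proves (1). ∎

### C.3 Conclusion

Apply Lemma 2 to the model just constructed. For every $m\ge2$,
$$\limsup_n\tfrac1n\log D_n\le\tfrac1m\log^+(CD_{m-1}).$$
Take the lower limit in $m$ and use $D_n\ge2\sigma$. This shows that $\ell_\sigma$ exists and is nonnegative.

Lemma 2 now gives part (a). Parts (a) and (b) give $\gamma_1=e^{-\ell_\sigma}$, and also
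$$\ell_\sigma(f)=\inf\big\{\tfrac1m\log^+a_1(X):\ X\text{ a $\sigma$-feasible $m$-step model},\ m\ge1\big\}.\tag{4}$$
Divergence for $\gamma>\gamma_1$ follows from Lemma 1 and part (a) applied to $X^j$. ∎

## Appendix D. Proof of Theorem 2

Write $d_n(z,z')=\max_{0\le t\le n}|f^tz-f^tz'|$.

### D.1 Parts (a)–(c)

**Monotonicity** follows from (4).

**Homology.** Let $X$ be feasible. Scaling its noise to zero gives a homotopy from $X_m$ to $f^m$. The image of the $i$-th coordinate loop therefore has length at least $|A^me_i|$. Hence $a_1(X)\ge\rho(A)^m/d$. Apply this to the powers of $X$ and use (4).

**Entropy.** Let $\epsilon=\sigma/(2+2L)$, and let $N_n$ be the largest size of an $\epsilon$-separated set for $d_n$. Given a feasible $y$, let $y^{(i)}$ follow $y$ until time $i$ and the true orbit of $y_i$ afterward.

Let $I$ be the segment from $y_i$ to $f(y_{i-1})$. The closed $d_n$-balls of radius $\epsilon$ around a maximal separated subset of $I$ cover $I$. Since $I$ is connected, its ends are joined by a chain of points of $I$ with at most $N_n+1$ links, each of $d_n$-size at most $2\epsilon$.

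Along each link, interpolate linearly between the two true orbits. The state at time $i$ stays on $I$, and every later transition has error at most $2\epsilon(1+L)=\sigma$. This joins $y^{(i)}$ to $y^{(i-1)}$ through feasible trajectories, at cost at most $2\epsilon(N_n+1)$.

Since $y^{(0)}$ depends only on the starting state, $D_n\le4n\epsilon(N_n+1)$. Thus $\ell_\sigma\le h_{\rm top}(f)$, which completes (a).

**Conjugacy.** Let $\tilde f=h\circ f\circ h^{-1}$, and fix $\sigma$. Take smooth maps $h_1,h_2$ uniformly close to $h,h^{-1}$, and take $\sigma'$ small.

By uniform continuity, whenever $X$ is $\sigma'$-feasible for $f$, the model $(h_1\circ X_t\circ h_2)_{t\ge1}$ is $\sigma$-feasible for $\tilde f$. These choices do not depend on the number of steps. The new model has $a_1$ at most $\mathrm{Lip}(h_1)\mathrm{Lip}(h_2)\,a_1(X)$.

Applying this to powers and using (4) gives $\ell_\sigma(\tilde f)\le\ell_{\sigma'}(f)\le\ell_0(f)$. Symmetry proves (b).

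**Linear models.** Expanding maps and Anosov diffeomorphisms of a torus are topologically conjugate to their linear part $A$ (Shub, 1969; Franks, 1969; Manning, 1974). The noiseless linear model and (4) give $\ell_0(A)\le\log\rho(A)$. Parts (a) and (b) now give (c). ∎

### D.2 Hyperbolic sets and part (d)

We use Katok's theorem in the following form (Katok, 1980; Avila et al., 2021, Theorem 3.3).

> Let $f$ be a $C^2$ surface diffeomorphism, and let $\mu$ be an ergodic measure with one positive and one negative Lyapunov exponent. For every $\alpha>0$, there is a compact invariant hyperbolic set $\Omega$ with one-dimensional bundles $E^u,E^s$, such that $h_{\rm top}(f|_\Omega)\ge h_\mu-\alpha$ and $\|Df^n|_{E^u}\|\ge ce^{(\lambda_\mu-\alpha)n}$ on $\Omega$ for some $c>0$.

For periodic $\mu$, take $\Omega$ to be its orbit.

**Lemma 7.** *Let $\Omega$ be such a hyperbolic set, with $\|Df^n|_{E^u}\|\ge ce^{\lambda n}$. Let $0<\alpha<\lambda$. For all sufficiently small $\sigma$ and all $p\ge1$,*
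$$-p\log\gamma_p\ge h_{\rm top}(f|_\Omega)-\alpha+(p-1)(\lambda-\alpha).$$

*Proof.*

**Step 1: Boxes.** Choose continuous adapted norms in which $Df$ expands $E^u$ by at least $e^{\lambda-\alpha/2}$ and contracts $E^s$ by a factor $b<1$. For $z\in\Omega$, set
$$|v|_z=\max(|v^u|,|v^s|),\qquad R_z=\{z+v:|v|_z\le\delta\}.$$
Choose $\epsilon>0$ with $e^{\lambda-\alpha/2}-2\epsilon\ge e^{\lambda-\alpha}$ and $b+2\epsilon\le1$.

For small $\delta$, the map $v\mapsto f(z+v)-f(z)-Df(z)v$ is $\epsilon$-Lipschitz on each box, in these norms. Let $N_n$ be the largest size of a subset of $\Omega$ whose pairwise $d_n$-distances exceed the largest box diameter. Decrease $\delta$ until
$$\limsup_n\tfrac1n\log N_n\ge h_{\rm top}(f|_\Omega)-\alpha.$$
Finally, take $\sigma$ so small that every noise vector has adapted norm at most $\epsilon\delta$.

**Step 2: Crossing and expansion.** An arc *crosses* $R_z$ if it lies in $R_z$ and joins the two faces $|v^u|=\delta$. Two facts follow from Step 1.

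- (i) Any continuous feasible successor of an arc crossing $R_z$ contains a subarc crossing $R_{fz}$. Indeed, its stable coordinate is at most $(b+2\epsilon)\delta\le\delta$. At its two ends, the unstable coordinate has opposite signs and modulus greater than $\delta$.
- (ii) Suppose two points of $R_z$ differ by a vector in the cone $|v^u|\ge|v^s|$, and both receive the same noise. Their successors differ by a vector in the next cone, whose unstable component is larger by a factor of at least $e^{\lambda-\alpha}$.

**Step 3: Disjoint sets of initial states.** Cover $\Omega$ by finitely many small neighborhoods. To each, attach a short straight segment $J$ along the unstable direction at its center. By continuity, we can arrange that for every $z$ in the neighborhood, $J$ points into the cone at $z$ and has a subarc crossing $R_z$.

One neighborhood contains at least $cN_n$ points of a largest separated set. Here and below, $c$ and $C$ do not depend on $n$ or on the model. Given an exact $n$-step model $X$, define for each such point $z$
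$$I_z=\{x\in J:\ X_t(x)\in R_{f^tz}\text{ for }0\le t\le n\}.$$
These sets are disjoint, by separation. By (i), $\int_{I_z}\|DX_n\|\ge c$ almost surely.

**Step 4: Moments.** By Fubini and exactness, $\mathbb E|I_z|$ is the same for $X$ as for the true simulator. For the latter, (ii) gives $|I_z|\le Ce^{-(\lambda-\alpha)n}$. Hölder's inequality now gives
$$\mathbb E\int_{I_z}\|DX_n\|^p\ge c^p\,(\mathbb E|I_z|)^{1-p}.$$
Summing over $z$ yields
$$a_p(X)^p\ge c_pN_ne^{(p-1)(\lambda-\alpha)n}.$$
Apply this to the powers of an arbitrary exact model. Since $N_n$ is nondecreasing, its upper growth rate is unchanged along multiples of a fixed integer. The lemma follows. ∎

By Ruelle's inequality for $f$ and $f^{-1}$, every ergodic measure of positive entropy on a surface has one positive and one negative exponent. Katok's theorem, Lemma 7 with $p=1$, and the variational principle give $\ell_0\ge h_{\rm top}(f)$. With part (a), this proves (d). ∎

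## Appendix E. Proof of Theorem 3

Area preservation makes the exponents of $\mu$ equal to $\pm\lambda_\mu$. If $\lambda_\mu=0$, then $h_\mu=0$. Otherwise Katok's theorem and Lemma 7 apply. Thus
$$\liminf_{\sigma\to0}(-p\log\gamma_p)\ge\Pi_p.$$
We prove the reverse inequality using the true simulator. Fix $\alpha>0$.

**Step 1: Yomdin's subdivision for curves.** Fix an integer $\nu\ge2$. Call a curve $c:[0,1]\to M$ *$\epsilon$-small* if its derivatives of orders $1,\dots,\nu$ are bounded by $\epsilon$.

We claim that there is a constant $C_\nu$ with the following property, for every $k$ and all sufficiently small $\epsilon$. Let $c$ be $\epsilon$-small, let $F=\Phi_k(\cdot,\xi)$ for any $\xi$, and let $B$ be a ball of radius $2\epsilon$. Then $(F\circ c)^{-1}(B)$ is covered by at most $C_\nu L^{k/\nu}$ intervals, on each of which $F\circ c$ is $\epsilon$-small after affine reparameterization.

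By the chain rule, uniformly in $\xi$,
$$|(F\circ c)^{(\nu)}|\le L^k\epsilon+O_{k,\nu}(\epsilon^2)\le2L^k\epsilon.$$
Cut $[0,1]$ into $\lceil(2L^k)^{1/\nu}\rceil$ equal parts. On each part, the reparameterized curve differs from its Taylor polynomial of degree $\nu-1$ by at most $\epsilon$, together with its derivatives up to order $\nu$.

For small $\epsilon$, the lifted curve meets at most one lift of $B$. The polynomial lies in the concentric cube of radius $3\epsilon$ on $O_\nu(1)$ intervals. On each of these, its reparameterized derivatives are $O_\nu(\epsilon)$, by equivalence of norms on polynomials of bounded degree. Cutting each interval into $O_\nu(1)$ equal parts proves the claim.

Choose $\nu$, and then $k$, so that $C_\nu L^{k/\nu}\le e^{\alpha k}$. Then fix $\epsilon$. Cut a coordinate circle in direction $e$ into $\lceil1/\epsilon\rceil$ small curves and iterate the claim. For $n$ a multiple of $k$, we obtain
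$$\int_U|D\Phi_n(y,\xi)e|\,dy\le2e^{\alpha n},\tag{5}$$
where $U$ is the set of points of the circle whose states at times $k,2k,\dots,n$ lie in any prescribed balls of radius $2\epsilon$.

**Step 2: Counting itineraries.** Let $\psi_K=\max(1,\|Df^K\|)^{p-1}$. The sequence $\log\psi_K$ is continuous and subadditive. The variational principle of Cao, Feng & Huang (2008) states that
$$\lim_{\delta\downarrow0}\limsup_K\frac1K\log\sup_E\sum_{z\in E}\psi_K(z)=\sup_{\mu\ \rm invariant}\Big(h_\mu+\lim_K\frac1K\int\log\psi_K\,d\mu\Big),$$
where $E$ ranges over the $\delta$-separated sets for $d_K$. By ergodic decomposition, the right side is $\Pi_p$.

The expression under the limit in $\delta$ increases as $\delta$ decreases. So we can fix a multiple $K$ of $k$ such that
$$\sum_{z\in E}2^{p-1}\psi_K(z)\le e^{(\Pi_p+\alpha)K}\tag{6}$$
for every set $E$ with pairwise $d_K$-distances at least $\epsilon$.

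Build such an $E$ greedily: choose a maximizer of $\psi_K$ on the remaining compact set, and remove its open $d_K$-ball of radius $\epsilon$. Each $y$ then has a point $z(y)\in E$ with $d_K(y,z(y))<\epsilon$ and $\psi_K(y)\le\psi_K(z(y))$.

For small $\sigma$, every feasible $K$-step trajectory from $y$ stays within $\epsilon$ of the true orbit, and $\|D\Phi_K(y,\xi)\|\le2\max(1,\|Df^K(y)\|)$.

**Step 3: Summation.** Fix $n=jK$ and $\xi\in Q^n$. Partition the initial states by their itinerary $z_i=z(\Phi_{iK}(y,\xi))$, for $0\le i<j$, where $\Phi_0(y,\xi)=y$.

On each class, the trajectory lies in prescribed balls of radius $2\epsilon$, and
$$\|D\Phi_n\|^p\le\Big(\prod_{i<j}2^{p-1}\psi_K(z_i)\Big)\big(|D\Phi_ne_1|+|D\Phi_ne_2|\big).$$
Fubini, (5) and (6) give
$$\int_M\|D\Phi_n(y,\xi)\|^p\,dy\le4e^{(\Pi_p+2\alpha)n}.$$

The state after one step has density at most $\|q\|_\infty$. So the $(n+1)$-step true simulator satisfies
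$$a_p^p\le4L^p\|q\|_\infty\,e^{(\Pi_p+2\alpha)n}.$$
Letting $n\to\infty$ gives $-p\log\gamma_p\le\Pi_p+2\alpha$ for all sufficiently small $\sigma$. ∎

## Appendix F. Proof of Corollary 1

Choose $\sigma$ with $\gamma e^{\ell_\sigma}>1$. Let $\mathrm{cl}:\mathbb R\to[-\sigma,\sigma]$ be smooth, $1$-periodic, and equal to the identity near $[-\sigma/2,\sigma/2]$. Given an exact $n$-step model $X$ of the Gaussian chain, the model
$$\hat X(x)=\Phi\big(x,\mathrm{cl}\,\Xi(x,X(x))\big)$$
is $\sigma$-feasible.

For each $x$, it agrees with $X$ near $x$ outside an event of probability at most $\varepsilon=2dn\,e^{-\sigma^2/(8\tau^2)}$. In all cases, the chain rule gives
$$\|D\hat X_n\|\le C\sum_{t=0}^nL^{n-t}\|DX_t\|.$$

Let $B$ be the left side of the inequality in the corollary. Theorem 1(a) and Cauchy–Schwarz give
$$e^{n\ell_\sigma}\le a_1(\hat X)\le\gamma^{-n}B\,\big(1+C(n+1)L^n\sqrt\varepsilon\big).$$
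Take $n=\lfloor c/\tau^2\rfloor$ with $c>0$ and $c\log L<\sigma^2/16$. For small $\tau$, the last factor is at most $2$. Hence $B\ge\frac12(\gamma e^{\ell_\sigma})^n$, which proves the claim. ∎
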